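# On the reversal of predictions under a spike and slab Pitman–Yor process with discount above one half

Claude

*Autonomous unpublished manuscript*

## Summary

When the base measure of a Pitman–Yor process consists of one atom and a diffuse component, the weight of the atom is the prior probability of observing it. Of two analysts who differ only in this weight and see the same data, one expects the analyst with the larger weight to predict the atom with the larger probability. We show that this holds for all samples if and only if the discount $\sigma$ is at most $1/2$, and we describe exactly how it fails otherwise. For $\sigma>1/2$, once the atom has been observed twice, its predictive probability first decreases and then increases with its prior weight. For any two weights, the predictions are in reverse order precisely when the frequency of the atom is at or above a threshold, which grows like $k^{1/\sigma}$ in the number $k$ of other distinct values. At fixed $\sigma$ the reversal is at most of order $1/n$ in a sample of size $n$, and we identify the sharp constant. The argument also proves a conjecture of Simon: a power of a positive stable random variable that is not unimodal is bimodal.

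*Some key words:* Bayesian nonparametric inference; Generalized factorial coefficient; Pitman–Yor process; Positive stable distribution; Prior sensitivity; Spike and slab base measure.

## 1. Introduction

An atom in the base measure of a discrete nonparametric prior expresses the belief that one particular value $x_0$, such as a null effect or a nominal curve, will occur. For the Dirichlet process this construction has been used in variable selection and multiple testing (Dunson et al., 2008; Kim et al., 2009). The weight $\zeta$ of the atom then has a transparent role. If $m$ out of $n$ observations equal $x_0$ and the concentration parameter is $\theta$, the next observation equals $x_0$ with probability

$$\frac{m+\theta\zeta}{\theta+n}. \tag{1}$$

Data bring different choices of $\zeta$ closer together but never change their order.

Canale et al. (2017) extended the construction to the Pitman–Yor process (Pitman & Yor, 1997). They derived the partition and predictive distributions of the resulting inner spike and slab model, and found in simulations that it recovers well from a misspecified $\zeta$. Bassetti & Ladelli (2019) studied the partitions induced by general species sampling models with such base measures. Canale et al. (2023) treated homogeneous normalized random measures and gave further numerical evidence that the influence of $\zeta$ is weak. To our knowledge, the direction of this influence has not been examined.

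In this paper we ask whether more prior weight on the spike yields more predictive weight on it. The answer is affirmative when the discount $\sigma$ is at most $1/2$. Our main results concern $\sigma>1/2$. There, for every sample containing $x_0$ at least twice, the prediction has a single interior minimum as a function of $\zeta$. If the predictions under two given weights are in reverse order, further observations at $x_0$ keep them so, and only new distinct values can restore the order. We locate the boundary between the two situations and determine how large the reversal can be. No other Gibbs-type prior with positive weights and the same discount avoids the phenomenon.

The closest earlier results concern the positive $\sigma$-stable random variable $S$. Simon (2011) proved that $\log S$ has a log-concave density if and only if $\sigma\leqslant1/2$, and Simon (2016) extended this to total positivity of higher order. The affirmative half of our answer is a finite-sample counterpart of the first of these theorems. Neither gives the shape that replaces log-concavity when $\sigma>1/2$. In that range Simon (2012) showed that $S^r$ fails to be unimodal exactly when $-R(\sigma)<r<-\sigma$, for a certain function $R$. He conjectured that $S^r$ is then bimodal, and suggested that $(1-\sigma)R(\sigma)$ has a limit as $\sigma\to1$. We prove both statements, and we show that $R$ also gives the sharp bound on the reversal. Our main tool is the classical counting of sign changes (Karlin, 1968), applied to a recursion whose coefficients are not all positive.

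## 2. Some preliminaries on the predictive distribution

Let $\sigma\in(0,1)$ and $\theta>-\sigma$, and assume that

$$X_i\mid\tilde P\overset{\rm iid}{\sim}\tilde P,\qquad \tilde P\sim{\rm PY}(\sigma,\theta;P_0),\qquad P_0=\zeta\,\delta_{x_0}+(1-\zeta)P^*, \tag{2}$$

where $P^*$ is diffuse and $\zeta\in(0,1)$. Throughout, the sample $X^{(n)}=(X_1,\ldots,X_n)$, with $n\geqslant1$, contains $m$ observations equal to $x_0$ and $k$ other distinct values, with frequencies $n_1,\ldots,n_k$. We write $(x)_i$ for the rising factorial and set

$$a=\theta/\sigma+k>-1,\qquad \omega=\zeta/(1-\zeta).$$

The generalized factorial coefficients $\mathscr C(m,i)=\mathscr C(m,i;\sigma)$ are defined by $\sum_m\mathscr C(m,i)z^m/m!=\{1-(1-z)^\sigma\}^i/i!$. For $m\geqslant1$ they are positive when $1\leqslant i\leqslant m$ and vanish otherwise, and

$$\mathscr C(1,1)=\sigma,\qquad \mathscr C(m+1,i)=(m-i\sigma)\,\mathscr C(m,i)+\sigma\,\mathscr C(m,i-1); \tag{3}$$

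see Charalambides (2005). The $m$ copies of $x_0$ come from an unobserved number $i$ of subclusters, each of which drew the label $x_0$ from $P_0$. For $m\geqslant1$, summing over these subclusters shows that the observed pattern of ties has probability

$$(1-\zeta)^k\prod_{j=1}^k(1-\sigma)_{n_j-1}\sum_{i=1}^m\zeta^i\sigma^{-i}\,\mathscr C(m,i)\,V_{n,k+i}, \tag{4}$$

where $V_{n,j}=\prod_{r=1}^{j-1}(\theta+r\sigma)/(\theta+1)_{n-1}$ (Canale et al., 2017, Theorem 1). The likelihood for $\zeta$ is therefore proportional to

$$L_{m,k}(\zeta)=\zeta(1-\zeta)^kG_{m,k}(\zeta),\qquad G_{m,k}(\zeta)=\sum_{i=1}^m\zeta^{i-1}(a+1)_{i-1}\,\mathscr C(m,i).$$

Our object of study is $p(\zeta)={\rm pr}(X_{n+1}=x_0\mid X^{(n)})$. By Theorem 3 of Canale et al. (2017), $p(\zeta)=\zeta(\theta+k\sigma)/(\theta+n)$ if $m=0$. For $m\geqslant1$ their formula can be written as

$$p(\zeta)=\frac{m-d_{m,k}(\zeta)}{\theta+n},\qquad d_{m,k}(\zeta)=m-\frac{G_{m+1,k}(\zeta)}{G_{m,k}(\zeta)}. \tag{5}$$

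These expressions also define $p$ at $\zeta=0$ and $\zeta=1$. An ordinary value with frequency $m$ is predicted with probability $(m-\sigma)/(\theta+n)$, so we call $d_{m,k}$ the effective discount of the spike. The following proposition links it to the likelihood and shows how it is updated.

**Proposition 1.** *Let $\mathcal D=\sigma\zeta(1-\zeta)\,{\rm d}/{\rm d}\zeta$. For $m\geqslant1$, $k\geqslant0$ and $\zeta\in(0,1)$,*

$$p(\zeta)=\frac{m+\theta\zeta-\mathcal D\log L_{m,k}(\zeta)}{\theta+n}, \tag{6}$$

$$d_{m+1,k}=d_{m,k}-\frac{\mathcal Dd_{m,k}}{m-d_{m,k}},\qquad d_{m,k+1}=d_{m,k}+\frac{\mathcal Dd_{m,k}}{\sigma a+d_{m,k}}, \tag{7}$$

*and both denominators in (7) are positive.*

Thus the Pitman–Yor prediction is the Dirichlet prediction (1) corrected by a multiple of the score for $\zeta$.

*Remark 1.* If $I$ is the number of subclusters at $x_0$, the proof of Proposition 1 also gives

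$$d_{m,k}(\zeta)=\sigma(1-\zeta)\,E(I\mid X^{(n)})-\sigma a\zeta. \tag{8}$$

Two effects compete here. A larger $\zeta$ makes a new subcluster more likely to be labelled $x_0$. It also makes the observed copies of $x_0$ more likely to come from several subclusters, each of which is discounted by $\sigma$.

## 3. Dependence of the prediction on the weight of the spike

The first result gives the shape of $p$ for every sample.

**Theorem 1.** *Consider model (2) with $\sigma\in(0,1)$ and $\theta>-\sigma$.*

(i) *If $\sigma\leqslant1/2$ or $m\leqslant1$, then $p'(\zeta)>0$ for all $\zeta\in(0,1)$.*

(ii) *If $\sigma>1/2$ and $m\geqslant2$, there is $\zeta^*=\zeta^*_{m,k}\in(0,1)$ such that $p'<0$ on $[0,\zeta^*)$ and $p'>0$ on $(\zeta^*,1]$.*

Since $p(0)=(m-\sigma)/(\theta+n)$, in case (ii) any weight $\zeta\leqslant\zeta^*$ makes $x_0$ less likely to recur than an equally frequent value to which the base measure gave no mass.

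To describe large samples, let $S$ have Laplace transform $\exp(-\lambda^\sigma)$ and density $f$. The density of $S^{-\sigma}$ is the Mittag-Leffler density

$$g(z)=\sum_{j\geqslant0}\frac{(-z)^j}{j!\,\Gamma(1-\sigma-j\sigma)}\qquad(z\geqslant0).$$

Define

$$\eta(z)=\sigma\left\{1+\frac{z\,g'(z)}{g(z)}\right\},\qquad\text{so that}\qquad \eta(x^{-\sigma})=-1-\frac{x f'(x)}{f(x)}. \tag{9}$$

**Theorem 2.** *Fix $\sigma\in(1/2,1)$, $\theta>-\sigma$ and $\zeta\in(0,1)$.*

(i) *If $m\to\infty$ and $km^{-\sigma}\to s\in(0,\infty)$, then $d_{m,k}(\zeta)\to\eta(\omega s)$.*

(ii) *If $m\to\infty$ and $km^{-\sigma}\to0$, then*

$$d_{m,k}(\zeta)-\sigma\sim\frac{\Gamma(1-\sigma)}{|\Gamma(1-2\sigma)|}\;\omega\,(\theta+\sigma+k\sigma)\,m^{-\sigma}.$$

(iii) *There is $z^*\in(0,\infty)$ such that $\eta$ increases strictly from $\sigma$ on $[0,z^*]$ and decreases strictly to $-\infty$ on $[z^*,\infty)$.*

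Put $R(\sigma)=\eta(z^*)$. Part (iii), which is inherited from Theorem 1, has the following consequence.

**Corollary 1.** *Let $\sigma\in(1/2,1)$. If $-R(\sigma)<r<-\sigma$, the density of $S^r$ decreases, then increases, then decreases, so it has exactly two modes, one of them at zero. For every other $r\neq0$ it is unimodal.*

In particular, $R$ coincides with the function of Simon (2012). Since he showed that all powers are unimodal when $\sigma\leqslant1/2$, Corollary 1 proves his bimodality conjecture.

We now compare two weights $\zeta_1<\zeta_2$, with odds $\omega_1<\omega_2$. A sample is said to reverse them if $p(\zeta_2)<p(\zeta_1)$.

**Theorem 3.** *Fix $\sigma\in(1/2,1)$, $\theta>-\sigma$ and $0<\zeta_1<\zeta_2<1$. There are integers $2\leqslant m^*(0)\leqslant m^*(1)\leqslant\cdots$ such that a sample reverses $\zeta_1$ and $\zeta_2$ if and only if*

$$m\geqslant m^*(k).$$

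*As $k\to\infty$, $m^*(k)\sim(k/s^*)^{1/\sigma}$, where $s^*$ is the unique positive solution of $\eta(\omega_1s)=\eta(\omega_2s)$.*

Hence any two weights, however far apart, are reversed once enough observations fall at the spike with $k$ held fixed. The next result gives the size of the effect. Let $\ell$ denote the Landau density, that is, the stable density with characteristic function $\exp(-\pi|t|/2-{\rm i}t\log|t|)$.

**Theorem 4.** *For $\sigma\in(1/2,1)$ and $\theta>-\sigma$,*

$$\sup\,(\theta+n)\{p(\zeta_1)-p(\zeta_2)\}=R(\sigma)-\sigma, \tag{10}$$

*where the supremum is over all samples and all $0<\zeta_1<\zeta_2<1$. Moreover,*

$$R(\sigma)\leqslant\frac{(1+\sigma)^2}{8(1-\sigma)},\qquad \lim_{\sigma\to1}(1-\sigma)R(\sigma)=\max_{y\in\mathbb R}\left\{-\frac{\ell'(y)}{\ell(y)}\right\}. \tag{11}$$

At fixed $\sigma$ the largest reversal is thus of order $1/n$, which is also the order of the entire influence of $\zeta$ in (1). Simon (2012) proved that $1/\{4(1-\sigma)\}\leqslant R(\sigma)\leqslant\min\{\sigma/\sin^2(\pi\sigma),\sigma/(1-\sigma)\}$. The inequality in (11) asymptotically halves his upper bound as $\sigma\to1$. The limit settles the first question in his Remark 4(b); we do not address the second, on the convexity of $R$.

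One may hope to remove the reversal by changing the prior while keeping the discount. Formula (4) holds for any Gibbs-type prior with base measure $P_0$, the weights now being a solution of $V_{n,j}=(n-j\sigma)V_{n+1,j}+V_{n+1,j+1}$ with $V_{1,1}=1$ (Gnedin & Pitman, 2006). This class includes normalized generalized gamma processes and Pitman–Yor processes with a prior on $\theta$.

**Proposition 2.** *Replace the Pitman–Yor process in (2) by any almost surely discrete Gibbs-type prior with $\sigma\in(1/2,1)$ and all $V_{n,j}>0$. For every $m\geqslant2$ and all sufficiently large $n$, there is a sample of size $n$ with $m$ observations at $x_0$ for which $p'(0)<0$.*

## 4. Illustration

### 4·1. *Fixed weight*

The smallest sample covered by Theorem 1(ii) is $X_1=X_2=x_0$, for which

$$p(\zeta)=\frac{(1-\sigma)(2-\sigma)+3(1-\sigma)(\theta+\sigma)\zeta+(\theta+\sigma)(\theta+2\sigma)\zeta^2}{(\theta+2)\{1-\sigma+(\theta+\sigma)\zeta\}}.$$

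Some values are given in Table 1. With $\sigma=0{\cdot}9$, a tenfold increase in the prior weight, from 0·01 to 0·1, lowers the prediction from 0·326 to 0·253.

Table 1. *Predictive probability of $x_0$ given $X_1=X_2=x_0$, for $\theta=1$*

| $\sigma$ | $\zeta\to0$ | $\zeta=0{\cdot}01$ | $\zeta=0{\cdot}1$ | $\zeta=0{\cdot}2$ | $\zeta=0{\cdot}4$ | $\zeta=0{\cdot}8$ |
|---|---|---|---|---|---|---|
| 0 | 0·667 | 0·670 | 0·700 | 0·733 | 0·800 | 0·933 |
| 0·50 | 0·500 | 0·500 | 0·515 | 0·550 | 0·645 | 0·876 |
| 0·75 | 0·417 | 0·406 | 0·382 | 0·417 | 0·539 | 0·841 |
| 0·90 | 0·367 | 0·326 | 0·253 | 0·303 | 0·461 | 0·817 |

Reversals also persist in long sequences, even when the model is correct.

**Corollary 2.** *Let $\sigma$, $\theta$, $\zeta_1$ and $\zeta_2$ be as in Theorem 3, and let $B$ be the event that $X^{(n)}$ reverses $\zeta_1$ and $\zeta_2$ for all sufficiently large $n$.*

(i) *Suppose the data are independent draws from a distribution with an atom at $x_0$, and $k=o(n^\sigma)$ almost surely, as happens when the support is finite. Then ${\rm pr}(B)=1$.*

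(ii) *Suppose the data come from (2) with the same $(\sigma,\theta)$ and weight $\zeta_0\in(0,1)$, with odds $\omega_0$. Then $0<{\rm pr}(B)<1$. If $\theta=0$, then ${\rm pr}(B)=\int_0^{\omega_0s^*}g(z)\,{\rm d}z$.*

### 4·2. *Random weight and mixture models*

In applications $\zeta$ is often given a prior, and the $X_i$ are often latent. The reversal then takes the following forms.

**Corollary 3.** *Let $\sigma\in(1/2,1)$ and $\theta>-\sigma$.*

(i) *If $m\geqslant2$ and $\zeta$ has a nondegenerate prior concentrated on $(0,\zeta^*_{m,k}]$, a further observation at $x_0$ strictly lowers the posterior mean of $\zeta$.*

(ii) *Suppose two samples follow (2) independently given a common $\zeta\sim U(0,1)$. Let the first be fixed, with $m\geqslant2$, and let the second contain $k'$ distinct values, none equal to $x_0$. If $k'$ is large enough, observing $x_0$ next in the second sample strictly lowers the predictive probability of $x_0$ in the first.*

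(iii) *Suppose the $X_i$ are the latent parameters of a mixture model whose kernel does not depend on $\zeta$, and let $\zeta_1<\zeta_2$ and $m^*$ be as in Theorem 3. Condition on the data, on $k$ and on $m\geqslant m^*(k)$, assuming that this has positive posterior probability. Then the number $m$ of subjects allocated to the spike is stochastically smaller under $\zeta_2$ than under $\zeta_1$.*

By Theorem 3, part (i) applies to any nondegenerate prior on $(0,1)$ that is bounded away from one, once $m$ is large enough relative to $k$. An observation at the spike is then evidence for a smaller spike weight. Part (ii) shows that borrowing of information across samples can have the wrong sign. Part (iii) is conditional on $k$ and implies no ordering of the unconditional posterior distributions of $m$.

## Appendix

### Proof of Proposition 1

Set $b_i=\zeta^i(1-\zeta)^a(a+1)_{i-1}$ and

$$H_{m,k}=\sum_{i=1}^mb_i\,\mathscr C(m,i)=\zeta(1-\zeta)^aG_{m,k}=(1-\zeta)^{\theta/\sigma}L_{m,k}.$$

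Differentiation gives

$$\mathcal Db_i=\sigma\{i(1-\zeta)-a\zeta\}b_i=\sigma ib_i-\sigma b_{i+1}. \tag{A1}$$

The last expression and (3) yield $\mathcal DH_{m,k}=mH_{m,k}-H_{m+1,k}$, that is,

$$d_{m,k}=\mathcal D\log H_{m,k}. \tag{A2}$$

This proves (6). Since ${\rm pr}(I=i\mid X^{(n)})\propto b_i\,\mathscr C(m,i)$, the middle expression in (A1) proves (8).

By (A1), $(\mathcal D+\sigma a)b_i=\sigma(a+i)(1-\zeta)b_i$, and $(a+i)(a+1)_{i-1}=(a+1)(a+2)_{i-1}$. Together with (5), this gives

$$H_{m+1,k}=(m-d_{m,k})H_{m,k},\qquad \sigma(a+1)H_{m,k+1}=(\sigma a+d_{m,k})H_{m,k}.$$

The factors multiplying $H_{m,k}$ are therefore positive, and applying $\mathcal D\log$ to each identity yields (7).

### Proof of Theorem 1

For $c\in\mathbb R$ and $m\geqslant1$ let $T_m(i)=\mathscr C(m+1,i)-(m-c)\,\mathscr C(m,i)$. This sequence vanishes outside $1\leqslant i\leqslant m+1$, its last term is $T_m(m+1)=\sigma^{m+1}>0$, and

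$$G_{m,k}(\zeta)\{c-d_{m,k}(\zeta)\}=\sum_{i=1}^{m+1}\zeta^{i-1}(a+1)_{i-1}T_m(i). \tag{A3}$$

Define an operator on sequences by $(Av)(i)=\sigma v(i-1)-i\sigma v(i)$. By (3), $\mathscr C(m+1,\cdot)=(m+A)\mathscr C(m,\cdot)$ and $T_m=(c+A)\mathscr C(m,\cdot)$. The operators $m+A$ and $c+A$ commute, so $T_m$ obeys the same recursion as the generalized factorial coefficients:

$$T_{m+1}(i)=(m-i\sigma)T_m(i)+\sigma T_m(i-1),\qquad T_1=\{\sigma(c-\sigma),\ \sigma^2\}. \tag{A4}$$

We say that a sequence contains a pattern, such as $(-,+,-)$, if some subsequence has these strict signs. Let $m_0$ be the least positive integer with $m_0\geqslant(m_0+1)\sigma$.

**Lemma A1.** *For every $c$ and $m\geqslant1$, the sequence $T_m$ has at most two sign changes, and at most one if $\sigma\leqslant1/2$ or $m=1$. If $m\leqslant m_0$, then $\{T_m(1),\ldots,T_m(m)\}$ does not contain $(-,+)$.*

*Proof.* We start with an elementary fact. Given $v_1,\ldots,v_r$, put $v_0=v_{r+1}=0$ and $w_i=\alpha_iv_i+\sigma v_{i-1}$ for $1\leqslant i\leqslant r+1$, where $\alpha_1,\ldots,\alpha_r\geqslant0$. Then every alternating pattern contained in $w$ is contained in $v$. Indeed, if $w_{i_1},w_{i_2},\ldots$ alternate in sign, choose $j_l\in\{i_l-1,i_l\}$ such that $v_{j_l}$ has the sign of $w_{i_l}$. Then $j_l\leqslant j_{l+1}$, and equality is impossible because the signs differ.

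We prove the last assertion of the lemma by induction, the case $m=1$ being trivial. Let $m<m_0$, and apply the fact to $v=\{T_m(1),\ldots,T_m(m)\}$ with $\alpha_i=m-i\sigma>0$. The resulting $w$ does not contain $(-,+)$. By (A4), the sequence $\{T_{m+1}(1),\ldots,T_{m+1}(m+1)\}$ is obtained by adding $\{m-(m+1)\sigma\}\sigma^{m+1}<0$ to the last term of $w$. Lowering the last term cannot create the pattern $(-,+)$, which completes the induction.

Since $T_m(m+1)>0$, it follows that $T_m$ does not contain $(-,+,-)$ for $m\leqslant m_0$. For $m\geqslant m_0$ we have $m-i\sigma\geqslant0$ for all $i\leqslant m+1$, so the fact applies to the whole of (A4). Hence no $T_m$ contains $(-,+,-)$. A sequence that avoids this pattern and ends with a positive term has at most two sign changes.

Finally, $T_1$ does not contain $(+,-)$. If $\sigma\leqslant1/2$ then $m_0=1$, so no $T_m$ contains $(+,-)$. ∎

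The case $m=0$ of the theorem is immediate. For $m\geqslant1$, regard $d=d_{m,k}$ as a rational function on $[0,\infty)$. It tends to $-\infty$, because $G_{m+1,k}$ has higher degree than $G_{m,k}$ and both have positive coefficients. By (A3) and Descartes' rule of signs, the number of positive solutions of $d(\zeta)=c$, counted with multiplicity, is at most the number of sign changes of $T_m$.

In case (i) there is no multiple solution for any $c$. Hence $d'$ does not vanish on $(0,\infty)$, and so it is negative there.

In case (ii), let $\zeta^*>0$ be a critical point and take $c=d(\zeta^*)$. Then $\zeta^*$ is a solution of multiplicity exactly two, and there is no other positive solution. Thus $d-c$ has constant sign on the rest of $(0,\infty)$, and this sign is negative. Every critical point is therefore the strict global maximum, so there is at most one.

Taking $c=\sigma$ in (A4) gives

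$$T_m(1)=0,\qquad T_m(2)=\sigma^2(1-2\sigma)_{m-1}<0, \tag{A5}$$

where the inequality uses $1/2<\sigma<1$ and $m\geqslant2$. By (A3), $d(0)=\sigma$ and $d'(0)>0$. By (8), $d(1)=-\sigma a<\sigma$. The critical point therefore exists and lies in $(0,1)$, and (5) gives the result.

### Proof of Theorem 2

We use standard properties of $g$ (Zolotarev, 1986). It is analytic and positive on $[0,\infty)$ and has moments of all positive orders. For $\sigma>1/2$ it is proportional on $[0,\infty)$ to a stable density of index $1/\sigma$, so $g$ and $g'$ are bounded. From the series, $g'(0)/g(0)=\Gamma(1-\sigma)/|\Gamma(1-2\sigma)|>0$.

Expanding $\exp\{-y(1-z)^\sigma\}=E[\exp\{-(1-z)y^{1/\sigma}S\}]$ in powers of $z$ gives, for $y>0$ and $m\geqslant1$,

$${\rm e}^{-y}\sum_{i=1}^my^i\,\mathscr C(m,i)=E\bigl\{(y^{1/\sigma}S)^m{\rm e}^{-y^{1/\sigma}S}\bigr\}=\sigma y\int_0^\infty\lambda^{m-\sigma-1}{\rm e}^{-\lambda}g(y\lambda^{-\sigma})\,{\rm d}\lambda.$$

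Put $y=\omega v$, integrate against $v^{a-1}{\rm e}^{-v}\,{\rm d}v$ and divide by $\Gamma(a+1)$. The integrals converge because $a>-1$, and we obtain

$$H_{m,k}(\zeta)=\sigma\,\Gamma(m-\sigma)\,\omega\,E\{g(\omega U)\},\qquad U=\gamma_{a+1}\,\gamma_{m-\sigma}^{-\sigma},$$

where the $\gamma_b$ are independent ${\rm Ga}(b,1)$ variables. For $m\geqslant2$ we have $E(U)<\infty$, so we may differentiate under the expectation. Since $\mathcal D=\sigma\omega\,{\rm d}/{\rm d}\omega$, (A2) becomes

$$d_{m,k}(\zeta)=\sigma+\sigma\omega\,\frac{E\{Ug'(\omega U)\}}{E\{g(\omega U)\}}=\frac{E\{\eta(\omega U)\,g(\omega U)\}}{E\{g(\omega U)\}}. \tag{A6}$$

Size-biasing gives $E\{Ug'(\omega U)\}=E(U)\,E\{g'(\omega U')\}$, where $U'=\gamma_{a+2}\gamma_{m-2\sigma}^{-\sigma}$. Also,

$$E(U)=(a+1)\,\Gamma(m-2\sigma)/\Gamma(m-\sigma)\sim(a+1)m^{-\sigma}.$$

If $m\to\infty$ and $km^{-\sigma}\to s\in[0,\infty)$, both $U$ and $U'$ converge to $s$ in probability. Parts (i) and (ii) now follow from (A6) by bounded convergence.

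For part (iii), Theorem 1 shows that $d_{m,k}$ is a quasiconcave function of $\omega$. Taking $k=\lceil m^\sigma\rceil$ in part (i) and using continuity at zero, we get

$$\eta(z_2)\geqslant\min\{\eta(z_1),\eta(z_3)\}\qquad(0\leqslant z_1<z_2<z_3).$$

We have $\eta(0)=\sigma$ and $\eta'(0)>0$. If $\eta$ were bounded below, (9) would bound $g(z)$ below by a positive multiple of a power of $z$ for $z\geqslant1$, contradicting the finiteness of all positive moments. Hence $\eta$ is nondecreasing up to some $z^*\in(0,\infty)$ and nonincreasing afterwards, with limit $-\infty$. It is analytic and nonconstant, so both monotonicities are strict.

### Proof of Corollary 1

The density of $S^r$ at the point $x^r$ is proportional to $x^{1-r}f(x)$. By (9), the derivative of its logarithm with respect to $\log x$ is $-r-\eta(x^{-\sigma})$. By Theorem 2(iii), this changes sign exactly twice if $\sigma<-r<R(\sigma)$. In that case the density decreases, increases and decreases as $x^r$ runs from zero to infinity. If $-r\geqslant R(\sigma)$, there is no sign change and the density is monotone. If $-r\leqslant\sigma$, there is one sign change, from positive to negative as $x$ increases, and hence a single mode.

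### Proof of Theorem 3

Reversal means $d_{m,k}(\zeta_2)>d_{m,k}(\zeta_1)$, and by Theorem 1 it requires $m\geqslant2$. Fix $m\geqslant2$ and $k$, and write $d=d_{m,k}$, with maximizer $\zeta^*$. Each of $d$, $d_{m+1,k}$ and $d_{m,k+1}$ increases strictly and then decreases strictly.

Suppose first that $d(\zeta_2)>d(\zeta_1)$. Then $\zeta_1<\zeta^*$ and $d(\zeta_1)>\sigma>d(1)$. Hence there is $\zeta_3\in(\zeta_2,1)$ with $\zeta_3>\zeta^*$ and $d(\zeta_3)=d(\zeta_1)$. Since $d'(\zeta_1)>0>d'(\zeta_3)$, the first identity in (7) gives

$$d_{m+1,k}(\zeta_1)<d(\zeta_1)=d(\zeta_3)<d_{m+1,k}(\zeta_3).$$

As $\zeta_1<\zeta_2<\zeta_3$, the shape of $d_{m+1,k}$ implies that $d_{m+1,k}(\zeta_2)>d_{m+1,k}(\zeta_1)$. Reversal at $(m,k)$ thus implies reversal at $(m+1,k)$. For fixed $k$, Theorem 2(ii) shows that reversal occurs for large $m$, because $\omega_2>\omega_1$. This proves the existence of a finite threshold $m^*(k)$.

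Suppose next that $d(\zeta_2)\leqslant d(\zeta_1)$, so that $\zeta_2>\zeta^*$. By the second identity in (7), $d_{m,k+1}-d$ has the sign of $d'$. If $\zeta_1\leqslant\zeta^*$, then

$$d_{m,k+1}(\zeta_1)\geqslant d(\zeta_1)\geqslant d(\zeta_2)>d_{m,k+1}(\zeta_2).$$

If $\zeta_1>\zeta^*$, then $d_{m,k+1}(\zeta^*)=d(\zeta^*)>d(\zeta_1)>d_{m,k+1}(\zeta_1)$. In this case $\zeta_1$ lies on the decreasing branch of $d_{m,k+1}$, and again $d_{m,k+1}(\zeta_2)<d_{m,k+1}(\zeta_1)$. Absence of reversal at $(m,k)$ therefore implies its absence at $(m,k+1)$, so $m^*(k+1)\geqslant m^*(k)$.

By Theorem 2(iii), $\eta(\omega_2s)-\eta(\omega_1s)$ is positive for $0<s\leqslant z^*/\omega_2$, negative for $s\geqslant z^*/\omega_1$ and strictly decreasing in between. It therefore has a unique positive zero $s^*$. Take $m=\lceil(k/s)^{1/\sigma}\rceil$ in Theorem 2(i). For all large $k$ we obtain $m^*(k)\leqslant m$ if $s<s^*$, and $m^*(k)>m$ if $s>s^*$. Letting $s$ tend to $s^*$ from each side completes the proof.

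### Proof of Theorem 4

If a sample reverses $\zeta_1$ and $\zeta_2$, then $m\geqslant2$ and $d_{m,k}(\zeta_1)>\sigma$, while $d_{m,k}(\zeta_2)\leqslant R(\sigma)$ by (A6). The supremum in (10) is thus at most $R(\sigma)-\sigma$. By Theorem 2(i) with $s=1$ and $\omega_2=z^*$, it is at least $R(\sigma)-\eta(\omega_1)$ for every $\omega_1\in(0,z^*)$. Letting $\omega_1\to0$ proves (10).

Induction in (A4) gives

$$T_m(m)=\sigma^m\{c-m+(1-\sigma)m(m+1)/2\}.$$

This is positive for every $m$ if $c>(1+\sigma)^2/\{8(1-\sigma)\}$. For such $c$, the last assertion of Lemma A1 shows that $T_{m_0}$ has no negative term. By (A4), neither has $T_m$ for any $m\geqslant m_0$. Then $d_{m,k}\leqslant c$ for these $m$ by (A3), and $\eta\leqslant c$ by Theorem 2(i). This proves the inequality in (11).

For the limit, put $\epsilon=1-\sigma$ and let $q_\sigma$ be the density of $(\sigma/\epsilon)\log S-\log\epsilon$. Since $E(S^{{\rm i}u})=\Gamma(1-{\rm i}u/\sigma)/\Gamma(1-{\rm i}u)$, its characteristic function is

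$$\phi_\sigma(t)=\epsilon^{-{\rm i}t}\,\frac{\Gamma(1-{\rm i}t/\epsilon)}{\Gamma(1-{\rm i}t/\epsilon+{\rm i}t)}.$$

By Stirling's formula, $\phi_\sigma(t)\to\exp(-\pi|t|/2-{\rm i}t\log|t|)$ as $\sigma\to1$. The identity $|\Gamma(1+{\rm i}u)|^2=\pi u/\sinh(\pi u)$ gives

$$|\phi_\sigma(t)|^2=\frac{\sinh(\pi\sigma t/\epsilon)}{\sigma\sinh(\pi t/\epsilon)}\leqslant\sigma^{-1}{\rm e}^{-\pi|t|}.$$

Fourier inversion and dominated convergence then show that $q_\sigma\to\ell$ and $q_\sigma'\to\ell'$ uniformly. The density $\ell$ is positive on $\mathbb R$, so $h_\sigma=-q_\sigma'/q_\sigma$ converges to $h=-\ell'/\ell$ uniformly on compact sets. By (9) and Theorem 2(iii), $h_\sigma$ increases and then decreases, and its maximum is $\epsilon R(\sigma)/\sigma$.

Since $\ell$ vanishes at $\pm\infty$, there are $y_1<y_2$ with $h(y_1)<0<h(y_2)$. The right tail of $\ell$ is polynomial (Zolotarev, 1986), so there is $y_3>y_2$ with $h(y_3)<h(y_2)$; otherwise $\ell$ would decay exponentially. For $\sigma$ near one, $h_\sigma$ satisfies the same strict inequalities and therefore attains its maximum in $[y_1,y_3]$. Hence $\epsilon R(\sigma)/\sigma$ converges to the maximum of $h$ over this interval. This is the global maximum of $h$, because $h_\sigma(y)\leqslant\epsilon R(\sigma)/\sigma$ for every $y$.

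### Proof of Proposition 2

Let $r_{n,j}=V_{n+1,j}/V_{n,j}$. By (4), $p$ is a ratio of two polynomials in $\zeta$. Comparing their two lowest coefficients shows that $p'(0)<0$ if and only if

$$\frac{r_{n,k+2}}{r_{n,k+1}}<\frac{(m-\sigma)\,\mathscr C(m,2)}{\mathscr C(m+1,2)}. \tag{A7}$$

The right-hand side does not depend on $n$ or $k$, and it exceeds one by (A5).

Let $\nu_{n,j}=V_{n+1,j+1}/V_{n,j}$ be the probability of a new block in the underlying Gibbs partition, given $j$ blocks among $n$ observations. Then $r_{n,j}=(1-\nu_{n,j})/(n-j\sigma)$, so that for $j<n$

$$\frac{r_{n,j+1}}{r_{n,j}}\leqslant\left\{1+\frac{\sigma}{n(1-\sigma)}\right\}\frac1{1-\nu_{n,j}}.$$

Let $J_n$ be the number of blocks of that partition. Discreteness of the prior gives $E(\nu_{n,J_n})\to0$, and hence $E(J_n)/n\to0$. Also ${\rm pr}(J_n\geqslant2)\geqslant V_{2,2}>0$ for $n\geqslant2$. Thus ${\rm pr}(2\leqslant J_n\leqslant n-m+1)$ is bounded away from zero for large $n$, and the minimum of $\nu_{n,j}$ over $2\leqslant j\leqslant n-m+1$ tends to zero. Take $k+1$ to be a minimizer. Then $1\leqslant k\leqslant n-m$, so a sample with these values of $n$, $m$ and $k$ exists, and (A7) holds for all large $n$.

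### Proof of Corollary 2

In part (i), $m/n$ has a positive limit, whereas $m^*(k)=O(1+k^{1/\sigma})=o(n)$ by Theorem 3.

For part (ii), first let $\theta=0$. The weights of $\tilde P$ are then the jumps of a standard $\sigma$-stable subordinator on $[0,1]$ divided by their sum $\tau$, and each jump is labelled $x_0$ independently with probability $\zeta_0$. The jumps so labelled sum to $\zeta_0^{1/\sigma}S$, with $S$ standard stable, so $m/n\to\zeta_0^{1/\sigma}S/\tau$ almost surely. The number of jumps represented in the sample is almost surely asymptotic to $\tau^{-\sigma}n^\sigma$ (Pitman, 2003). By the law of large numbers, a limiting fraction $1-\zeta_0$ of them carry labels from $P^*$. Therefore $km^{-\sigma}\to S^{-\sigma}/\omega_0$ almost surely.

By Theorem 3, $B$ coincides with $\{S^{-\sigma}<\omega_0s^*\}$ up to a null set, which gives the formula and $0<{\rm pr}(B)<1$. For general $\theta$, the law of the jumps has a positive density, proportional to $\tau^{-\theta}$, with respect to their law for $\theta=0$ (Pitman & Yor, 1997). Hence $0<{\rm pr}(B)<1$ in that case too.

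### Proof of Corollary 3

In part (i), the new observation multiplies the posterior of $\zeta$ by $p(\zeta)$, which is strictly decreasing on its support. The posterior mean changes by ${\rm cov}\{\zeta,p(\zeta)\}/E\{p(\zeta)\}<0$, where the moments are taken under the current posterior.

In part (ii), the current posterior density is proportional to $\zeta(1-\zeta)^{k+k'}G_{m,k}(\zeta)$, and the new observation multiplies it by $\zeta$. The prediction for the first sample therefore changes by ${\rm cov}\{\zeta,p(\zeta)\}/E(\zeta)$. Since $G_{m,k}$ is continuous and positive on $[0,1]$, the moments of $k'\zeta$ converge to those of ${\rm Ga}(2,1)$ as $k'\to\infty$. Writing $p(\zeta)=p(0)+p'(0)\zeta+O(\zeta^2)$, we obtain $(k')^2\,{\rm cov}\{\zeta,p(\zeta)\}\to2p'(0)<0$.

In part (iii), (4) shows that the posterior probability of $m$ given $k$ is proportional to $G_{m,k}(\zeta)$ times a factor that does not involve $\zeta$. By (5) and Theorem 3, $G_{m,k}(\zeta_2)/G_{m,k}(\zeta_1)$ is decreasing in $m$ for $m\geqslant m^*(k)$. The two conditional distributions are thus ordered in likelihood ratio, and hence stochastically.
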